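\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hold}{H^{\mathrm{GMZ}}}

\title{A Short Regret Analysis of Low-rank Bandits with Latent Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recommending items to $B$ users whose tastes are unknown mixtures of $C$ unknown classes. \citet{GMZ} bound by $\tilde O(C\sqrt{BT})$ the regret of an algorithm that passes tensor estimates of the item features to one OFUL instance per user. We give a short proof of their finite-time bound, for the same algorithm and with smaller constants, under the conditions that their proof uses. The key step is an application of the Cauchy--Binet formula: whatever has been played so far, accurate features give confidence widths at most twice the true ones. The regret can therefore be bounded one session at a time and then summed using the true features. No regret theorem for perturbed or time-varying features is needed.
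\end{abstract}

\section{Introduction}

A recommender system sees each user only a few times, so it has to share what it learns across users. Latent class models make such sharing possible. A few classes fix the mean rewards of all the items, and at each visit a user acts as a member of a class drawn from a personal distribution. If the class profiles were known, each user would pose a linear bandit problem in dimension $C$.

\citet{GMZ}, henceforth GMZ, treat the case where the profiles are unknown too. They estimate them with the Robust Tensor Power (RTP) method \citep{AGHKT} and use the estimates as features in OFUL \citep{APS}. Their main result, Theorem~4, gives the same order of regret as with known profiles.

The difficulty is that the features are inexact and keep changing. GMZ first prove a regret theorem for OFUL with fixed inexact features, in terms of a distortion factor and a critical radius. They then extend it to changing features and verify its hypotheses in a series of lemmas.

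\medskip\noindent
{\bf Contributions and overview of results.} We replace this development (Theorems~3 and~5 and Lemmas~3--10 of GMZ) by a bound for a single session. \emph{If the features in use during a session are accurate, its regret is at most a constant times the confidence width computed from the true features} (Theorem~\ref{thm:session}). Earlier estimates play no role in this bound, and the true widths are summed by the usual telescoping of log-determinants. All the perturbation analysis this requires comes from one determinant identity (Lemma~\ref{lem:stable}).

We also shorten the analysis of the feature estimates (Theorem~\ref{thm:features}), using the whitening argument of \citet{HK}. This removes the assumptions of separated eigenvalues and of mixture weights bounded away from zero. Apart from textbook facts we import two results, both also used by GMZ: the guarantee for RTP and the self-normalized martingale inequality.

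The regret bound is Theorem~\ref{thm:main}. The printed statement of GMZ leaves out four conditions on which its proof relies, and it is false if read literally (Appendix~\ref{app:compare}). We list these conditions in Section~\ref{sec:main}. One of them is that the features are in general position. Without it we still obtain the asymptotic rate, using a wider confidence radius, but not the explicit inequality.

\section{Setup and notation}

Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. There are $A\ge2$ items. The matrix $U=(u_{a,c})\in[0,1]^{A\times C}$ of mean rewards has rows $u_a^\top$, columns $U_c$ and largest entry $u_{\max}$.

In session $n$, a user $b_n\in[B]$ is drawn from a law $\beta$, independently of the past, and is revealed. A hidden class $c_n$ is drawn from the probability vector $v_{b_n}$. The learner plays $\ell\ge3$ items $a_{n,1},\dots,a_{n,\ell}$ and receives $Y_{n,l}=u_{a_{n,l},c_n}+\eta_{n,l}$. The noise variables are i.i.d., centered and $R_0$-sub-Gaussian. After $N$ sessions, or $T=N\ell$ steps, the regret is
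\[
\Reg_T=\sum_{n\le N}\sum_{l\le\ell}\Delta_{b_n}(a_{n,l}),
\qquad \Delta_b(a)=\max_{a'}u_{a'}^\top v_b-u_a^\top v_b\in[0,1].
\]
Put $w_c=\sum_b\beta(b)v_{b,c}$ and $M_j=\sum_cw_cU_c^{\otimes j}$ for $j=2,3$. Let $S$ be the $(A+C)\times C$ matrix obtained by stacking $U$ on the identity. For a set $J$ of $C$ row indices, $S_J$ is the corresponding square submatrix.

\begin{assumption}\label{ass}
(a) $M_2$ has rank $C$. We write $\sigma^2$ for its least positive eigenvalue.
(b) Each user has a unique best item. We write $g$ for the least positive value of $\Delta_b(a)$.
(c) Every $S_J$ is invertible. We write $\alpha=\max_J\|S_J^{-1}\|$.
\end{assumption}

In the notation of GMZ, $\sigma\ge\sigma_{\min}$, $g=\min_bg_b$ and $\alpha=\alpha_\star$.

\section{Recovering the classes: Accuracy of EstimateFeatures}

{\bf Estimation of moments.} With probability $\gamma_i$, independently of everything else, session $i$ is an \emph{exploration session}, in which the items are drawn independently and uniformly. Such a session yields the arrays
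\[
Z_i^{(j)}(a_1,\dots,a_j)=A^j\prod_{l\le j}Y_{i,l}\,\mathbf 1\{a_{i,l}=a_l\},\qquad j=2,3.
\]
Conditioning on the class and the items shows that $\E Z_i^{(j)}=M_j$. Let $\hat M_j$ be the symmetrization of $\sum_i\pi_iZ_i^{(j)}$, where $i$ ranges over the exploration sessions up to $n$ and $\sum_i\pi_i=1$.\footnote{GMZ do not normalize the weights. This is immaterial, since multiplying $\hat M_2$ and $\hat M_3$ by the same positive number leaves the output of Algorithm~\ref{alg:features} unchanged. One may also average over several triples within a session: this preserves the mean and does not increase $L^p$ norms, which is all we use.}

The analysis in GMZ uses importance weights, $\pi_i\propto1/\gamma_i$, while their pseudocode can also be read as using equal weights. We cover both, and define the effective sample size accordingly:
\[
s_n=\max\Big\{\frac{n^2}{\sum_{i\le n}\gamma_i^{-2}},\ n\min_{i\le n}\gamma_i\Big\}\quad\text{(importance weights)},
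\qquad s_n=\sum_{i\le n}\gamma_i\quad\text{(equal weights)}.
\]
By Cauchy--Schwarz and $\gamma_i\le1$, the second quantity is at least the first.

Fix $\delta\in(0,1/3]$, and set $p=\log(3/\delta)\ge2$ and $y=\max\{1,\max_{a,c}\|u_{a,c}+\eta\|_{L^p}\}$. Then $y=1$ when the rewards lie in $[0,1]$, and $y\le1+R_0\sqrt p$ in general.

\begin{lemma}\label{lem:moments}
If $s_n\ge8p$, then with probability at least $1-\delta$,
\[
\|\hat M_j-M_j\|\le11A^{9/2}y^3\sqrt{p/s_n}\qquad\text{for }j=2,3.
\]
\end{lemma}

\noindent{\bf Reconstruction.} For a third-order tensor $M$, let $M(W,W,W)$ denote the trilinear form $(x,x',x'')\mapsto M(Wx,Wx',Wx'')$.

\begin{algo}[EstimateFeatures, from GMZ]\label{alg:features}
Let the diagonal matrix $\Sigma$ hold the top $C$ eigenvalues of $\hat M_2$, and let the columns of $Q$ be corresponding orthonormal eigenvectors. Put $W=Q\Sigma^{-1/2}$. Run RTP on $\hat M_3(W,W,W)$ to obtain pairs $(\hat\mu_c,\hat\phi_c)_{c\in[C]}$. Return the matrix $\bar U_n$ with columns $\hat\mu_cQ\Sigma^{1/2}\hat\phi_c$. If a step is undefined, return $0$.
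\end{algo}

\begin{proposition}[\citealp{AGHKT}, Theorem~5.1]\label{prop:rtp}
There are universal constants $C_1\in(0,1]$ and $C_2$ with the following property. Let $\cT=\sum_c\mu_c\phi_c^{\otimes3}$, where $\mu_c>0$ and $(\phi_c)$ is an orthonormal basis of $\R^C$. Let $\hat\cT$ be symmetric, with $\|\hat\cT-\cT\|\le\rho\le C_1\min_c\mu_c/C$. Run RTP on $\hat\cT$ with $\mathrm{poly}(C)\log(1/\delta)$ restarts and at least $C_2(\log C+\log\log(\max_c\mu_c/\rho))$ iterations. Then with probability at least $1-\delta$, after relabeling, $|\hat\mu_c-\mu_c|\le5\rho$ and $\|\hat\phi_c-\phi_c\|\le8\rho/\mu_c$ for all $c$.
\end{proposition}

As in GMZ, RTP is given as many restarts and iterations as this proposition requires. We call $\bar U$ \emph{$\eps$-accurate} if $\|\bar U-U\|\le\eps$ after some permutation of its columns.

\begin{theorem}[Accuracy of the features]\label{thm:features}
Let Assumption~\ref{ass}(a) hold, and let $0<\eps\le1/C$. If
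\[
s_n\ge H(\eps,\delta):=7\cdot10^6\,\frac{A^{11}Cy^6\log(3/\delta)}{C_1^2\sigma^6\eps^2},
\]
then $\bar U_n$ is $\eps$-accurate with probability at least $1-2\delta$.
\end{theorem}

\section{Recovering the mixtures: OFUL one session at a time}

A session that does not explore is an \emph{OFUL session}. It fits the user's entire OFUL history afresh, using the latest features.

\begin{algo}[OFUL session $n$, from GMZ]\label{alg:oful}
The parameters are $\lambda,R,R_\Theta,\delta$. Let $\bar u_a^\top$ be the rows of $\bar U_n$. Let $P$ be the set of earlier OFUL sessions of user $b_n$, and $k_a$ the number of steps in them at which $a$ was played. Compute
\begin{gather*}
\bar V=\lambda I+\sum_ak_a\bar u_a\bar u_a^\top,\qquad
\hat v=\bar V^{-1}\sum_{i\in P}\sum_{l\le\ell}Y_{i,l}\,\bar u_{a_{i,l}},\\
D_n=\sqrt\lambda R_\Theta+R\sqrt{2\log(1/\delta)+\log\det(\bar V/\lambda)}.
\end{gather*}
At all $\ell$ steps play the item $a_n$ with the largest index $\bar u_a^\top\hat v+D_n\|\bar u_a\|_{\bar V^{-1}}$, breaking ties by a fixed rule.
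\end{algo}

The indices do not depend on the order of the columns of $\bar U_n$, so we ignore the permutation from now on. We compare $\bar V$ with the matrix built from the same counts and the true features,
\[
V=\lambda I+\sum_ak_au_au_a^\top ,
\]
which we write $V_n$ when the session matters.

\medskip\noindent
{\bf Stability of least squares.} The next lemma controls both the width and the bias. It holds for all counts, so it does not matter how poor the features were when those counts accumulated.

\begin{lemma}\label{lem:stable}
Let Assumption~\ref{ass}(c) hold and let $\|\bar U-U\|\le1/(4C\alpha)$. For all $\lambda>0$ and $k_1,\dots,k_A\ge0$:
\begin{enumerate}
\item[(i)] $\|\bar u_a\|_{\bar V^{-1}}\le2\|u_a\|_{V^{-1}}$ for every item $a$;
\item[(ii)] $\big\|\bar V^{-1}\sum_ak_ar_a\bar u_a\big\|\le\frac43\alpha\|r\|$ for every $r\in\R^A$.
\end{enumerate}
\end{lemma}

\noindent{\bf Regret of one session.} The noise is handled by the following known inequality.

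\begin{proposition}[\citealp{APS}, Theorem~1]\label{prop:self}
Let $(\mathcal F_i)$ be a filtration. Let $x_i\in\R^C$ be $\mathcal F_{i-1}$-measurable, and let $\xi_i$ be $\mathcal F_i$-measurable and $R$-sub-Gaussian given $\mathcal F_{i-1}$. Put $\bar V=\lambda I+\sum_{i<n}x_ix_i^\top$. With probability at least $1-\delta$,
\[
\Big\|\sum_{i<n}\xi_ix_i\Big\|_{\bar V^{-1}}\le R\sqrt{2\log(1/\delta)+\log\det(\bar V/\lambda)}.
\]
\end{proposition}

Let $\cG$ be the $\sigma$-field generated, over the whole horizon, by the users, the choice of exploration sessions, the data of those sessions and the internal randomness of RTP. Every $\bar U_n$ is $\cG$-measurable. Set
\[
\eps_\star=\frac{g}{12\,C\alpha u_{\max}}.
\]

\begin{theorem}[Regret of one OFUL session]\label{thm:session}
Let Assumption~\ref{ass} hold, with $R_\Theta\ge\max_b\|v_b\|$ and $R^2\ge R_0^2+\ell/4$. Condition on $\cG$, and suppose that $n$ is an OFUL session and $\bar U_n$ is $\eps_\star$-accurate. Then with probability at least $1-\delta$,
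\begin{equation}\label{eq:session}
\Delta_{b_n}(a_n)\le8D_n\|u_{a_n}\|_{V_n^{-1}}.
\end{equation}
\end{theorem}

\section{Putting it together: Regret of the recommendation algorithm}\label{sec:main}

\begin{algo}[Per-user OFUL with exploration, from GMZ]\label{alg:main}
In session $n$, with probability $\gamma_n$, explore and recompute the features by Algorithm~\ref{alg:features}. Otherwise keep the current features and run Algorithm~\ref{alg:oful}.\footnote{The pseudocode in GMZ interchanges the two outcomes of the coin. We follow their text and their proof.}
\end{algo}

\noindent{\bf Main result.}

\begin{theorem}[Regret of Algorithm~\ref{alg:main}]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\delta\in(0,1/3]$, $\lambda>0$, $R_\Theta\ge\max_b\|v_b\|$, $R^2\ge R_0^2+\ell/4$ and $R_{\mathcal X}\ge\max_a\|u_a\|+\eps_\star$. Let $n_0$ be such that $s_n\ge H(\eps_\star,\delta)$ for $n_0\le n\le N$. Then, with $\Lambda=C\log\big(1+TR_{\mathcal X}^2/(\lambda C)\big)$,
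\[
\E[\Reg_T]\le12\sqrt{BT\Lambda}\,\Big(\sqrt\lambda R_\Theta+R\sqrt{2\log(1/\delta)+\Lambda}\Big)
+\ell\Big(n_0-1+\sum_{n=n_0}^N\gamma_n\Big)+3\delta T.
\]
In particular, if $\delta=1/T$, $\gamma_n=\sqrt{\log(n+1)/n}$ and the other parameters are fixed, then $\E[\Reg_T]=O(C\sqrt{BT}\log T)$.
\end{theorem}

For $\delta>1/3$ the inequality is trivial, since $\Reg_T\le T$.

\medskip\noindent
{\bf Discussion.} (1) This is the inequality of GMZ's Theorem~4, with $12$ in place of $16$, no lower bound on $\lambda$ and a weaker condition on $R_{\mathcal X}$. They take for $n_0$ the first session at which $n^2/\sum_{i\le n}\gamma_i^{-2}$ reaches an explicit threshold, written there as a hexagon and here as $\Hold$. Appendix~\ref{app:compare} checks that their $n_0$ is admissible in Theorem~\ref{thm:main} under the following conditions, each of which their proof uses.
\begin{itemize}
\item \emph{Rewards lie in $[0,1]$.} The proof of their Lemma~2 takes the observations to be so bounded. We require this only of the means, and allow sub-Gaussian noise through the factor $y$.
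\item \emph{$R$ covers all the noise that OFUL sees.} This noise includes the draw of the class, which is shared by the $\ell$ steps of a session. With $R=R_0$ the printed inequality is false (Appendix~\ref{app:compare}). The choice $R^2=R_0^2+\ell/4$ gives regret $\tilde O(C\sqrt{\ell BT})$, within the $\tilde O(\ell C\sqrt{BT})$ announced in their introduction.
\item \emph{The threshold stays crossed after $n_0$.} Their Lemma~3 uses this. It is automatic when $n\gamma_n^2$ is nondecreasing, as for both of their schedules. With equal weights we do not need it, because $s_n$ is nondecreasing.
\item \emph{General position}, that is, Assumption~\ref{ass}(c). GMZ define $\alpha_\star$ over the invertible $S_J$ only, but the proof of their Lemma~6 assumes that $S_J$ is invertible whenever its estimate is. That perturbation bound fails at a singular $S_J$, near which there are matrices with arbitrarily large inverses.
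\end{itemize}

(2) The term $n\min_i\gamma_i$ in $s_n$ matters for the last claim of the theorem. For that schedule $n^2/\sum_{i\le n}\gamma_i^{-2}\le2\log(n+1)$, which does not reach the threshold within the horizon when $\delta=1/T$.

(3) We do not prove the explicit inequality without general position. The rate, however, survives for the same algorithm with a larger $R_\Theta$. The following supplement is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:degenerate}
Assume only parts (a) and (b) of Assumption~\ref{ass}. Fix $\lambda>0$ and $R^2\ge R_0^2+\ell/4$. Take $\delta=T^{-2}$, $R_\Theta=\log^5T$ and $\gamma_n=\sqrt{\log(n+1)/n}$. Then $\E[\Reg_T]\le2\sqrt{\ell T\log T}+O(\log^{10}T)$, where the implied constant does not depend on $T$.
\end{proposition}

\noindent
{\bf Related work.} The closest work is that of GMZ, whose proof of the theorem is the only other one we know. The algorithm, the constant $\alpha$ and the idea of placing a shifted parameter in the confidence set are theirs. Their analysis of the features follows \citet{ALB} and compares eigenvectors one by one. We instead compare with an exact whitening adapted to the empirical one, as \citet{HK} do.

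Both determinant formulas in the proof of Lemma~\ref{lem:stable} are classical. The expression of a least squares solution as an average of interpolants goes back to Jacobi; see \citet{BT} and \citet{Forsgren}. GMZ obtain their version of part (ii) from the latter, and \citet{BG} use the same formula to describe misspecified instances on which OFUL succeeds with fixed features. The formula for the width is the identity between leverage scores and the marginals of volume sampling \citep{DW}. We have not seen it used, as in part (i), to reduce changing features to fixed ones.

For misspecified linear bandits, \citet{GCG} show that linear regret is unavoidable in general, while \citet{LYW} and \citet{ZHFG} obtain sublinear regret when the error is small relative to the gaps. Absorbing the bias into the instantaneous regret, as we do in Theorem~\ref{thm:session}, is the self-bounding step of \citet{LYW}. The induction proving Proposition~\ref{prop:degenerate} is also in the spirit of theirs.

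In a different low-rank model, \citet{DGJ} observe that refitting past data with new features invalidates both the martingale bound and the rank-one updates of the standard OFUL proof. They respond by freezing the features over epochs. Here conditioning on $\cG$ settles the first problem and Lemma~\ref{lem:stable}(i) the second.

\section{Conclusion \& Directions}

Once the features reach a fixed accuracy, their bias is smaller than the gap and their confidence widths are comparable to the true ones. These two facts reduce the regret analysis to the case of known features. It remains to decide whether the explicit inequality holds without general position, and to lower the power of $A$ in $H$, which we have not optimized.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Proc. NIPS}, pages 2312--2320, 2011.

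\bibitem[Anandkumar et~al.(2014)]{AGHKT}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.}, 15:2773--2832, 2014.

\bibitem[Banerjee and Gopalan(2023)]{BG}
D.~Banerjee and A.~Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.

\bibitem[Ben-Tal and Teboulle(1990)]{BT}
A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.}, 139:165--170, 1990.

\bibitem[Dasarathy et~al.(2026)]{DGJ}
G.~Dasarathy, V.~Gattani, and L.~Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.

\bibitem[Derezi\'nski and Warmuth(2018)]{DW}
M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19, 2018. arXiv:1806.01969.

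\bibitem[Forsgren(1996)]{Forsgren}
A.~Forsgren. On linear least-squares problems with diagonally dominant weight matrices. \emph{SIAM J. Matrix Anal. Appl.}, 17(4):763--788, 1996.

\bibitem[Gheshlaghi~Azar et~al.(2013)]{ALB}
M.~Gheshlaghi~Azar, A.~Lazaric, and E.~Brunskill. Sequential transfer in multi-armed bandit with finite set of models. In \emph{Proc. NIPS}, pages 2220--2228, 2013.

\bibitem[Ghosh et~al.(2017)]{GCG}
A.~Ghosh, S.~Ray Chowdhury, and A.~Gopalan. Misspecified linear bandits. In \emph{Proc. AAAI}, 2017. arXiv:1704.06880.

\bibitem[Gopalan et~al.(2016)]{GMZ}
A.~Gopalan, O.-A. Maillard, and M.~Zaki. Low-rank bandits with latent mixtures. arXiv:1609.01508, 2016.

\bibitem[Hsu and Kakade(2013)]{HK}
D.~Hsu and S.~M. Kakade. Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions. In \emph{Proc. ITCS}, 2013. arXiv:1206.5766.

\bibitem[Liu et~al.(2023)]{LYW}
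C.~Liu, M.~Yin, and Y.-X. Wang. No-regret linear bandits beyond realizability. In \emph{Proc. UAI}, 2023. arXiv:2302.13252.

\bibitem[Zhang et~al.(2023)]{ZHFG}
W.~Zhang, J.~He, Z.~Fan, and Q.~Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390, 2023.
\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:moments} and Theorem~\ref{thm:features}}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
With importance weights, the sum of $1/\gamma_i$ over the exploration sessions has mean $n$. By the better of Hoeffding's and Chernoff's bounds, it exceeds $n/2$ except with probability $e^{-s_n/8}\le\delta/3$. In that case $\pi_i\le2/(n\gamma_i)$. Summing the squares, or using $\sum\pi_i^2\le\max\pi_i$, gives $\sum\pi_i^2\le4/s_n$. With equal weights, the same conclusion follows from Chernoff's bound on the number of exploration sessions.

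Condition on such a set of exploration sessions. The arrays $Z_i^{(j)}$ are i.i.d., and their entries have $L^p$ norm at most $A^3y^3$. By symmetrization and Khintchine's inequality, each entry of $\sum_i\pi_iZ_i^{(j)}-M_j$ has $L^p$ norm at most
\[
2\sqrt p\,\Big(\sum_i\pi_i^2\Big)^{1/2}A^3y^3\le4A^3y^3\sqrt{p/s_n}.
\]
There are at most $A^3$ entries, so the Frobenius norm of this array has $L^p$ norm at most $4A^{9/2}y^3\sqrt{p/s_n}$. By Markov's inequality it exceeds $e$ times this value with probability at most $e^{-p}=\delta/3$, for each $j$. Finally, this Frobenius norm dominates $\|\hat M_j-M_j\|$, and $4e<11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Let $F$ be the matrix with columns $\sqrt{w_c}\,U_c$. Then $M_2=FF^\top$, $\|M_2\|\le A$, and $\sigma$ is the least singular value of $F$. Hence $\sigma\le\sqrt{w_cA}$, so the numbers $\mu_c=w_c^{-1/2}$ lie in $[1,\sqrt A/\sigma]$. Put
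\[
\rho=\frac{C_1\eps}{21\sqrt{AC}},\qquad \tau=\frac{\sigma^3\rho}{11\sqrt A},\qquad \kappa=\frac{2\tau}{\sigma^2},
\]
so that $\kappa\le\kappa\mu_c\le2\rho/11<1/4$. Since $(11\cdot11\cdot21)^2<7\cdot10^6$, Lemma~\ref{lem:moments} gives $\|\hat M_j-M_j\|\le\tau$ for $j=2,3$ with probability at least $1-\delta$. We work on this event. By Weyl's inequality, the top $C$ eigenvalues of $\hat M_2$ lie in $[\sigma^2/2,2A]$ and the others in $[-\tau,\tau]$. In particular $\|W\|^2\le2/\sigma^2$.

Let $G=W^\top F$, with columns $G_c$. We have $GG^\top-I=W^\top(M_2-\hat M_2)W$, which has norm at most $\kappa$. Replacing the singular values of $G$ by $1$ therefore gives an orthogonal matrix $O$, with columns $O_c$, such that $\|G-O\|\le\kappa$. Now $M_3(W,W,W)=\sum_c\mu_cG_c^{\otimes3}$, and the diagonal tensor with entries $\mu_c$ has norm $\max_c\mu_c$. Consequently
\[
\Big\|\hat M_3(W,W,W)-\sum_c\mu_cO_c^{\otimes3}\Big\|
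\le\tau\|W\|^3+\big((1+\kappa)^3-1\big)\max_c\mu_c
\le\frac{3\rho}{11}+\frac{8\rho}{11}=\rho.
\]
As $\rho\le C_1/C$, Proposition~\ref{prop:rtp} applies. Except with a further probability $\delta$, it gives $\|\hat\mu_c\hat\phi_c-\mu_cO_c\|\le13\rho$ for all $c$, after relabeling. Since $W^\top U_c=\mu_cG_c$, it follows that $\|\hat\mu_c\hat\phi_c-W^\top U_c\|\le14\rho$. Multiplying by $Q\Sigma^{1/2}$ shows that column $c$ of $\bar U_n$ is within $14\sqrt{2A}\,\rho\le20\sqrt A\,\rho$ of $QQ^\top U_c$.

Finally, $U_c=M_2z$ for some $z$ with $\|z\|\le\sqrt A/\sigma^2$, and $\|(I-QQ^\top)M_2\|\le2\tau$. Thus $\|U_c-QQ^\top U_c\|\le\kappa\sqrt A\le\sqrt A\,\rho$. Each column has error at most $21\sqrt A\,\rho$, so $\|\bar U_n-U\|\le21\sqrt{AC}\,\rho\le\eps$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:stable} and Theorem~\ref{thm:session}}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\bar S$ be $\bar U$ stacked on the identity, and let $x=1/(4C)$. For each $J$ we have $\bar S_J=S_J(I+E_J)$ with $\|E_J\|\le x$. Hence
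\begin{equation}\label{eq:minors}
\|\bar S_J^{-1}\|\le\tfrac43\alpha,\qquad (1-x)^C\le\frac{|\det\bar S_J|}{|\det S_J|}\le(1+x)^C.
\end{equation}
Give the last $C$ rows the weight $k_j=\lambda$, and write $K=\mathrm{diag}(k_j)$ and $k_J=\prod_{j\in J}k_j$. Then $V=S^\top KS$ and $\bar V=\bar S^\top K\bar S$. For $(A+C)\times C$ matrices $X,X'$, the Cauchy--Binet formula reads
\begin{equation}\label{eq:cb}
\det(X^\top KX')=\sum_Jk_J\det X_J\det X'_J.
\end{equation}

(i) By \eqref{eq:cb},
\[
\|u_a\|_{V^{-1}}^2=\frac{\partial}{\partial k_a}\log\det V
=\frac{\sum_{J\ni a}k_{J\setminus\{a\}}(\det S_J)^2}{\sum_Jk_J(\det S_J)^2},
\]
and likewise with bars. All terms are nonnegative, so \eqref{eq:minors} bounds the ratio of the two widths by $\big(\frac{1+x}{1-x}\big)^C\le(1-2Cx)^{-1}=2$.

(ii) Pad $r$ with $C$ zeros. The vector in question is the solution $z$ of $\bar Vz=\bar S^\top Kr$. By Cramer's rule, $z_c\det\bar V=\det(\bar S^\top KX')$, where $X'$ is $\bar S$ with column $c$ replaced by $r$. By Cramer's rule again, $\det X'_J=(\bar S_J^{-1}r_J)_c\det\bar S_J$. So \eqref{eq:cb} gives
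\[
z=\frac{\sum_Jk_J(\det\bar S_J)^2\,\bar S_J^{-1}r_J}{\sum_Jk_J(\det\bar S_J)^2}.
\]
By \eqref{eq:minors}, this is an average of vectors of norm at most $\frac43\alpha\|r\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:session}]
Write $v=v_{b_n}$. For $i\in P$ put
\[
x_i=\sqrt\ell\,\bar u_{a_i},\qquad
\xi_i=\frac1{\sqrt\ell}\sum_l(Y_{i,l}-u_{a_i}^\top v)
=\sqrt\ell\,(u_{a_i,c_i}-u_{a_i}^\top v)+\frac1{\sqrt\ell}\sum_l\eta_{i,l}.
\]
Conditioning on $\cG$ fixes $\bar U_n$ and the users. The classes and noise variables of the OFUL sessions remain independent, with their prescribed laws. So $x_i$ is predictable, and by Hoeffding's lemma $\xi_i$ is conditionally sub-Gaussian with variance proxy $\ell/4+R_0^2\le R^2$. By Proposition~\ref{prop:self}, with probability at least $1-\delta$ the vector $\zeta=\sum_{i\in P}\xi_ix_i$ satisfies
\begin{equation}\label{eq:noise}
\|\zeta\|_{\bar V^{-1}}\le D_n-\sqrt\lambda R_\Theta.
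\end{equation}
For any $\theta\in\R^C$, the definition of $\hat v$ gives
\begin{equation}\label{eq:ridge}
\bar V(\hat v-\theta)=\sum_ak_ar_a\bar u_a+\zeta-\lambda\theta,\qquad\text{where }r=Uv-\bar U\theta.
\end{equation}
Take $\theta=v$, so that $\|r\|\le\eps_\star$, and set $v^+=v+\bar V^{-1}\sum_ak_ar_a\bar u_a$. By \eqref{eq:noise} and \eqref{eq:ridge}, $\|\hat v-v^+\|_{\bar V}\le D_n$.

Since $g\le u_{\max}$, we have $\alpha\eps_\star\le1/(12C)$, so Lemma~\ref{lem:stable} applies. Also $1\le\alpha\|u_a\|\le C\alpha u_{\max}$, because $u_a^\top S_J^{-1}$ is a unit vector when $a\in J$. By part (ii) of the lemma, every item $a$ satisfies
\[
|\bar u_a^\top v^+-u_a^\top v|\le\eps_\star+\tfrac43\alpha\eps_\star(\|u_a\|+\eps_\star)\le3C\alpha u_{\max}\eps_\star=g/4.
\]
Let $a^\star$ be the user's best item. Its index is at least $\bar u_{a^\star}^\top v^+$, while the index of $a_n$ is at most $\bar u_{a_n}^\top v^++2D_n\|\bar u_{a_n}\|_{\bar V^{-1}}$. As $a_n$ has the largest index, part (i) yields
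\[
\Delta_{b_n}(a_n)\le g/2+4D_n\|u_{a_n}\|_{V_n^{-1}}.
\]
The left side is either $0$ or at least $g$, and \eqref{eq:session} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Call session $n\ge n_0$ \emph{regular} if it is an OFUL session, $\bar U_n$ is $\eps_\star$-accurate and \eqref{eq:session} holds. By Theorems~\ref{thm:features} and~\ref{thm:session}, it fails to be regular with probability at most $\gamma_n+3\delta$. Every session costs at most $\ell$. The sessions before $n_0$ and the irregular sessions thus contribute at most the last two terms of the bound.

Put $D=\sqrt\lambda R_\Theta+R\sqrt{2\log(1/\delta)+\Lambda}$. If $M$ is $\lambda I$ plus at most $T$ terms $xx^\top$ with $\|x\|\le R_{\mathcal X}$, the AM--GM inequality for its eigenvalues gives $\log\det(M/\lambda)\le\Lambda$. In particular $D_n\le D$ in a regular session. Let $h_n=\ell\|u_{a_n}\|_{V_n^{-1}}^2$. Since $8D\ge8R\ge\sqrt\ell$, a regular session costs at most
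\[
\min\{\ell,\,8D\sqrt{\ell h_n}\}\le8D\sqrt{\ell\min\{1,h_n\}}\le8D\sqrt{2\ell\log(1+h_n)}.
\]
Each OFUL session, regular or not, adds $\ell u_{a_n}u_{a_n}^\top$ to its user's matrix $V$ and so multiplies $\det V$ by $1+h_n$. The sum of $\log(1+h_n)$ over the OFUL sessions of one user is therefore at most $\Lambda$. By Cauchy--Schwarz, the regular sessions together cost at most
\[
8D\sqrt{2\ell\cdot N\cdot B\Lambda}\le12D\sqrt{BT\Lambda}.
\]

For the last claim, the schedule $\gamma_n=\sqrt{\log(n+1)/n}$ is decreasing, so $s_n\ge n\gamma_n\ge\sqrt n$ for $n\ge2$. Since $H(\eps_\star,1/T)=O(\log^4T)$, we may take $n_0=O(\log^8T)$. Moreover $\ell\sum_{n\le N}\gamma_n\le2\sqrt{\ell T\log T}$, and the first term of the bound is $O(C\sqrt{BT}\log T)$. \qed

\section{Comparison with the printed statement}\label{app:compare}

{\bf The threshold.} We show that $H(\eps_\star,\delta)\le\Hold$ when $y=1$. Let $L=\log(4A^3/\delta)\ge p$, and choose $b$ with $g_b=g$. By the definition in Lemma~3 of GMZ, $\Hold\ge X_1X_2$, where
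\[
X_1=\frac{A^9\aleph^2C^5L}{2C_1^2\sigma_{\min}^3},\qquad
X_2=\Diamond^2A^6C^2L\,\frac{2^7\alpha^2Cu_{\max}^2\|v_b\|^2}{g^2}.
\]
Let $m=\min\{\Gamma,\sigma_{\min}\}$, where $\Gamma$ is their eigenvalue separation. Their constants $\aleph$ and $\Diamond$ satisfy
\[
\aleph\ge1+10/m,\qquad
\Diamond\ge5\sqrt{3/8}\,\sqrt{\sigma_{\max}}\,(2CA/\sigma_{\min})^3\aleph^2m.
\]
As $\aleph m\ge10$ and $\aleph\sqrt{\sigma_{\max}}\ge2\sqrt{10}$, we get $\Diamond\ge1500(CA/\sigma)^3$. Together with $C\|v_b\|^2\ge1$, this gives
\[
X_2\ge2\cdot10^6\,\frac{A^{12}C^6L}{\sigma^6\eps_\star^2}\ge\frac{C_1^2}{4}H(\eps_\star,\delta).
\]
Finally $X_1\ge4/C_1^2$, because $A\ge2$ and $\sigma_{\min}\le\sqrt A$. If the printed product of $X_1$ and $X_2$ was meant to be a maximum, the comparison still holds up to the universal factor $4/C_1^2$.

The quantity $n^{-2}\sum_{i\le n}\gamma_i^{-2}$ equals $(n+1)/(2n)$ times the average of $1/(i\gamma_i^2)$ over $i\le n$, with weights proportional to $i$. It is therefore nonincreasing when $n\gamma_n^2$ is nondecreasing, and the threshold then stays crossed.

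\medskip\noindent
{\bf The choice $R=R_0$ fails.} Take $A=C=2$, $\ell=3$ and one user, with $u_1=(\frac12,\frac12)$, $u_2=(1,\frac14)$ and $v=(\frac12,\frac12)$. Item~2 is better by $1/8$. Let $\eta\equiv0$, and choose $R=R_0=0$, $\lambda=4$ and $R_\Theta=2$, so that $D_n=4$. With $\delta=T^{-2}$ and $\gamma_n=\min\{1,\sqrt{\Hold/n}\}$, the printed bound is $o(T)$.

By Theorem~\ref{thm:features}, with probability at least $1-2/T$ the features are $\eps_\star$-accurate in all OFUL sessions. Given $\cG$, with probability at least $2^{-400}$ class~1 occurs in none of the first $400$ OFUL sessions that play item~2. Suppose both events hold. Until item~2 is played in a further OFUL session, all OFUL rewards are fitted exactly by $\theta=\bar U_n^{-1}U_2$. We have $\|\theta\|\le4/3$, as in \eqref{eq:minors}, so $\|\hat v-\theta\|_{\bar V}\le\sqrt\lambda\|\theta\|\le D_n$. The index of item~1 is thus at least $1/2$. Since $\|\bar u_a\|_{\bar V^{-1}}\le k_a^{-1/2}$, the index of item~2 is at most $1/4+8/\sqrt{k_2}$, which is below $1/2$ at $k_2=1200$. So OFUL plays item~2 in at most $400$ sessions, and the expected regret is linear in $T$.

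\section{Proof of Proposition~\ref{prop:degenerate}}

Let $T$ be large. Put $\eps=g^2/(72C\sqrt A)$, $D_0=\sqrt\lambda R_\Theta$ and $k_{\max}=81D_0^2/g^2$. By Theorem~\ref{thm:features}, Proposition~\ref{prop:self} and a union bound, there is $n_1=O(\log^8T)$ such that the following holds with probability at least $1-3/T$: in every OFUL session $n\ge n_1$, the features are $\eps$-accurate and \eqref{eq:noise} holds. On this event $D_n\le D_0+O(\sqrt{\log T})\le2D_0$ in those sessions. We show by induction that, for each user, $k_a\le k_{\max}$ for every suboptimal item $a$. This is true up to session $n_1$, because $k_{\max}$ has order $\log^{10}T$.

Consider an OFUL session $n\ge n_1$, whose user has mixture $v$ and best item $a^\star$. Since $u_{a^\star}^\top v\ge g$, the ratio $t=u_{a^\star}^\top v/\bar u_{a^\star}^\top v$ satisfies $|t-1|\le2\eps/g\le1$. Apply \eqref{eq:ridge} with $\theta=tv$. The residual $r=(1-t)Uv+t(U-\bar U_n)v$ has $r_{a^\star}=0$ and $\|r\|\le4\sqrt A\,\eps/g\le g/18$. By the induction hypothesis,
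\[
\Big\|\sum_ak_ar_a\bar u_a\Big\|_{\bar V^{-1}}\le\Big(\sum_ak_ar_a^2\Big)^{1/2}\le\sqrt{k_{\max}}\,\|r\|\le D_0/2.
\]
Also $\sqrt\lambda\|\theta\|\le D_0/2$, so $\|\hat v-\theta\|_{\bar V}\le D_n$. If a suboptimal item $a$ is played, comparing its index with that of $a^\star$ gives $g\le|r_a|+4D_0/\sqrt{k_a}$. Hence $k_a\le64D_0^2/g^2\le k_{\max}-\ell$, which completes the induction. The expected regret is at most $\ell\sum_{n\le N}\gamma_n+ABk_{\max}+3$. \qed

\end{document}
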